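# Square-Root Regret in Polynomial Time for Adversarial MDPs with Convex Losses and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning with unknown dynamics, in which an adaptive adversary scores each policy by a convex function of its expected features and reveals one noisy value per episode. For linear functions, Liu, Wei and Zhou (2026) obtained $\sqrt K$ regret over $K$ episodes in polynomial time in linear MDPs. For convex functions, the best rate we know of is $K^{3/4}$, and it requires a tabular MDP whose transitions are known or restricted.

We prove that, in every environment, this problem reduces to staying close to one fixed, known feature vector. The reduction is efficient. It loses only a factor polynomial in the feature dimension and $\log K$, so it preserves $\sqrt K$ rates. Learning fixed linear losses is provably not enough for such a reduction. For linear MDPs of dimension $d$ and horizon $H$, we give a polynomial-time algorithm with high-probability regret $\widetilde O(\lambda d^2H^3\sqrt K)$ against $\lambda$-Lipschitz convex losses. For linear losses with aggregate feedback, this improves $\widetilde O(d^5H^{9/2}\sqrt K)$ to $\widetilde O(d^{5/2}H^3\sqrt K)$.

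## 1 Introduction

How much harder does reinforcement learning become when the objective is adversarial and is seen only through bandit feedback? For linear losses in linear MDPs, efficient algorithms moved from $K^{14/15}$ regret (Luo et al., 2021) to $K^{3/4}$ (Liu et al., 2024a). Liu, Wei and Zhou (2026) then reached $\widetilde O(d^5H^{9/2}\sqrt K)$ from one number per episode, and Kulkarni et al. (2026) obtained $\widetilde O(d^3H^4\sqrt K)$ from per-step losses.

Many objectives are convex, but not linear, in the distribution that a policy induces. Examples are the distance to an expert's behavior and the congestion cost of a population (Hazan et al., 2019; Zahavy et al., 2021). Such objectives have no Bellman equation. Moreno et al. (2025) obtain $K^{3/4}$ bandit regret for them in tabular MDPs, assuming that the transitions are known or satisfy an extra condition.

To our knowledge, we give the first $\sqrt K$ bounds for adversarial convex losses with bandit feedback in MDPs with unknown transitions. Our main theorem makes no structural assumption on the environment. It turns any algorithm that can stay near a fixed, known target into one for unknown, adversarial convex losses. We also show that algorithms for fixed linear losses cannot play this role. For linear MDPs, a direct construction gives much smaller dimension factors.

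We follow Liu, Wei and Zhou in viewing the problem as a bandit over the unknown set $\mathcal K$ of expected features, and in learning $\mathcal K$ through cuts. Their algorithm checks $2dH$ exploration points and cuts off any infeasible one. Algorithms for convex bandits explore with a Gaussian. A Gaussian can lie almost entirely outside $\mathcal K$ even though each valid cut removes an exponentially small part of its mass.

We therefore represent both losses and cuts as *bilinear lower bounds*, and add them to a single matrix. A tangent plane, multiplied by a suitable nonnegative affine weight, gives a bilinear form of trace zero. A Newton-type update can accumulate such forms at little cost, and a linear system tells it when restarting is free. For general environments we add one more idea. A small tilt of the sampling distribution earns negative regret whenever the exploration region must move. The region then moves only polylogarithmically many times in $K$ between free restarts, so fixed targets suffice.

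Section 2 states the results. Section 3 presents the core update, and Section 4 analyzes it. Sections 5 and 6 treat linear MDPs and general environments. Section 7 discusses computation. Related work and the remaining proofs are in the appendices.

## 2 Preliminaries

An *environment* assigns a fixed, unknown distribution over trajectories to each policy. A known map turns the observed trajectory into a vector $\Phi\in\mathbb R^p$, and we write $\phi^\pi=\mathbb E_\pi\Phi$. Policies include finite mixtures, which draw a component at the start of the episode. The learner sees this draw. The closure $\mathcal K$ of $\{\phi^\pi\}$ is therefore convex.

In episode $k$, the adversary sees the past and chooses a convex function $F_k$ on $\mathcal K$. The learner chooses $\pi_k$ and observes one trajectory. It also observes a number $Y_k$ whose conditional mean, given the past, $F_k$ and $\pi_k$, is $F_k(\phi^{\pi_k})$. This number may be correlated with the trajectory. The regret is
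$$
\operatorname{Reg}_K=\sum_{k=1}^KF_k(\phi^{\pi_k})-\min_{u\in\mathcal K}\sum_{k=1}^KF_k(u).
$$
Our losses are Lipschitz. We extend them to $\mathbb R^p$ by infimal convolution, which preserves convexity and the Lipschitz constant. The Euclidean norm is written $|\cdot|$.

**Trackers.** A *tracker with excess $\mathcal R_{\rm tr}$* is an algorithm that is given one target $y$ with $|y|\le4$ and observes only its own episodes. Except with a stated failure probability, it achieves
$$
\sum_{k=1}^K\big(|\phi^{\pi_k}-y|-\operatorname{dist}(y,\mathcal K)\big)\le\mathcal R_{\rm tr}.
$$
This is ordinary regret for one fixed, known convex loss. Model-based optimism gives a tracker directly: choose the policy and plausible model whose feature vector is nearest to $y$. If the true model stays plausible, the excess is at most the sum of the on-policy feature errors.

**Theorem 2.1 (Main result).** *Consider any environment with $|\Phi|\le1$. Suppose each $F_k$ is convex and $1$-Lipschitz, $|F_k|\le1$ on $\mathcal K$, and $|Y_k|\le1$. Given a tracker with excess $\mathcal R_{\rm tr}$ and failure probability $(\delta/2pK)^C$, for an absolute constant $C$, Algorithm 3 achieves*
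$$
\operatorname{Reg}_K=\widetilde O\big(p^{25}(\mathcal R_{\rm tr}+\sqrt K)\big)
$$
*with probability at least $1-\delta$. Each episode uses $\operatorname{poly}(p,\log(K/\delta))$ operations and tracker steps.*

The next result shows that the hypothesis cannot be weakened to linear losses.

**Proposition 2.2.** *For every $\epsilon>0$ there is a class of environments with $p=2$ and the following two properties. Every fixed, known linear loss of norm at most one can be learned with regret $O_\epsilon(\sqrt K+\log(1/\delta))$, with probability $1-\delta$. For one fixed, known convex loss, with feedback as in Theorem 2.1, every algorithm has worst-case expected regret $\Omega(K^{2/3-\epsilon})$.*

**Linear MDPs.** A linear MDP has horizon $H$, a fixed initial state $s_1$, $A$ actions, and known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one. For every bounded $f$, its transitions satisfy $P_hf(s,a)=\phi_h(s,a)^\top\vartheta$ for some $|\vartheta|\le\sqrt d\|f\|_\infty$. We take $p=dH$ and $\Phi=(\phi_h(s_h,a_h))_{h\le H}$. For $x=(x_1,\dots,x_H)$, write $\|x\|=\sum_h|x_h|$.

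**Theorem 2.3.** *Each of the following holds with probability at least $1-\delta$, for an algorithm running in time polynomial in the problem parameters, $K$ and $\log(1/\delta)$.*

*(a) In a linear MDP, suppose each $F_k$ is convex and $\lambda$-Lipschitz for $\|\cdot\|$, $|F_k|\le\lambda H$ on $\mathcal K$, and $|Y_k|\le\lambda H$. Then $\operatorname{Reg}_K=\widetilde O(\lambda d^2H^3\sqrt K)$.*

*(b) In a tabular MDP with $S$ states per layer, suppose each $F_k$ is a convex function of the occupancy measure that is $1$-Lipschitz in $\ell_1$, with $|F_k|\le H$ on $\mathcal K$ and $|Y_k|\le H$. Then $\operatorname{Reg}_K=\widetilde O(S^2A^{3/2}H^3\sqrt K)$, using only Markov policies.*

The aggregate-feedback model of Liu, Wei and Zhou is case (a) with $F_k(x)=\langle\theta_k,x\rangle$, $\lambda=\sqrt d$, and $Y_k$ the total episode loss. In particular, the rate $\sqrt K$ cannot be improved.

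Case (a) also covers every bounded convex function of the state distributions that is $1$-Lipschitz in $\ell_1$, however large the state space. Indeed, the law of $s_{h+1}$ is a linear, $\sqrt d$-Lipschitz function of $\phi_h^\pi$.

**Notation.** Let $\mathbb B$ be the Euclidean unit ball and $\mathcal K_\zeta=\mathcal K+\zeta\mathbb B$. Write $\bar x=(1,x)$, $e=\bar 0$, and $\|x\|_B^2=x^\top Bx$. The positive part of a symmetric matrix is $(\cdot)_+$.

The parameter $L$ is a logarithm multiplied by a sufficiently large absolute constant $C_0$, and
$$R=L\sqrt p.$$
Constants in $O(\cdot)$ and $\lesssim$ do not depend on $C_0$. The notation $\widetilde O$ hides logarithms of all parameters, including $A$ and $1/\delta$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^p$, and let $\gamma_R$ be $\gamma$ conditioned on $R\mathbb B$.

Besides Azuma's inequality, we use two standard martingale bounds. Let $X_i$ be adapted, with conditional means $\widehat X_i$. Each bound holds for all partial sums at once, with probability at least $1-2\exp(-x)$.

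- **(F1)** If $X_i\in[0,1]$, then $\sum X_i\le2\sum\widehat X_i+x$ and $\sum\widehat X_i\le2\sum X_i+2x$.
- **(F2)** Suppose $\mathbb E[\exp(|X_i|/b)\mid\text{past}]\le4$, and $X_i=0$ outside a predictable set of at most $K$ indices. Then $|\sum(X_i-\widehat X_i)|\lesssim b(\sqrt{Kx}+x)$.

## 3 Algorithm Overview

Both of our algorithms run the following update on $(p+1)\times(p+1)$ matrices. The matrix $Z_t$ accumulates loss estimates and cuts, and need not be symmetric. The matrix $B_t$ is a bonus.

> **Algorithm 1 (Core update).** Start each epoch with $Z_1=\frac54I$ and $B_0=I$. For $t=1,2,\dots$:
>
> 1. Define $\mu_t,\Sigma_t,\kappa_t$ by the identity
> $$\bar x^\top(Z_t-\tfrac14B_{t-1})\bar x=1+\|x-\mu_t\|^2_{\Sigma_t^{-1}}-\kappa_t .$$
> Let $W_t$ be the matrix with $W_t\bar x=(1,\Sigma_t^{-1/2}(x-\mu_t))$.
> 2. Set $J_t=(I-W_t^{-\top}B_{t-1}W_t^{-1})_+$ and $B_t=B_{t-1}+W_t^\top J_tW_t$.
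> 3. Find the *anchor* $z_t$ for which $u\mapsto\bar z_t^\top Z_t\bar u$ is constant. If $\|\bar z_t\|_{B_t}>2R$, start a new epoch.
> 4. Otherwise obtain a matrix $U_t$ with $\operatorname{tr}U_t=0$ and $\|U_t\|_F\le\frac14$. Set $Z_{t+1}=Z_t+W_t^\top U_tW_t$.

The matrices $U_t$ come from two sources.

**Observed losses.** If the learner aims at $\mu_t+\sigma\Sigma_t^{1/2}G$ and observes $Y$, it uses a multiple of $Y\Psi_\sigma(G)$, where
$$
\Psi_\sigma(g)=\begin{pmatrix}p-|g|^2& g^\top/\sigma\\ \sigma(p+2-|g|^2)g& gg^\top-I\end{pmatrix}.
$$

**Cuts.** Suppose that, in the coordinates given by $W_t$, every feasible $w$ satisfies $\langle a,w-w_0\rangle\le0$. The learner uses a multiple of the matrix defined by
$$
\bar w'^\top\operatorname{Cut}(w_0,a)\,\bar w=(1+\langle w_0,w'\rangle)\,\langle a,w-w_0\rangle .
$$

Both matrices have trace zero. We call the left argument of these forms the *witness*. The right argument is the comparator.

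## 4 Regret Analysis and Bonus Design

### 4.1 A bilinear lower bound on a convex loss

The first lemma restricts the witness but allows every comparator.

**Lemma 4.1.** *Let $f$ be convex and $\Gamma$-Lipschitz, with $\Gamma\ge1$. Let $G\sim\gamma$ and $X=\mu+\sigma\Sigma^{1/2}G$, where $\sigma\le1/(RL)$. Let $\mathcal A$ be an event on which $|G|\le R$, $|X|\le4$ and $|f(X)|\le6$. Suppose $\Pr(\mathcal A^c)\le\theta$, where $\exp(-2L)\le\theta\le\frac12$. Then, for all $|w'|\le7R$ and all $u=\mu+\Sigma^{1/2}w$,*
$$
\mathbb E\big[f(X)\big(1+\bar w'^\top\Psi_\sigma(G)\bar w\big)\mid\mathcal A\big]\le f(u)+O\big(\Gamma R\sqrt\theta\,(R+|w|)/\sigma\big).
$$

*Proof.* Since $|X|\le4$ with probability at least $\frac12$, the one-dimensional Gaussian density bound gives $\sigma\|\Sigma\|_{\rm op}^{1/2}\le7$. Thus $h(g)=f(\mu+\sigma\Sigma^{1/2}g)$ is $7\Gamma$-Lipschitz, and $|h(g)|\lesssim\Gamma(R+|g|)$.

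Put $k(g)=1+\sigma\langle g,w'\rangle$ and $v(g)=k(g)(w/\sigma-g)$. Direct expansion gives
$$
k(g)+\langle g,v(g)\rangle-\operatorname{div}v(g)=1+\bar w'^\top\Psi_\sigma(g)\bar w .
$$
Gaussian integration by parts and $\mathbb Ek(G)=1$ now yield
$$
\mathbb E\big[h(G)(1+\bar w'^\top\Psi_\sigma(G)\bar w)\big]=f(u)-\mathbb E[k(G)D(G)],
$$
where $D(g)=h(w/\sigma)-h(g)-\langle\nabla h(g),w/\sigma-g\rangle$.

By convexity, $0\le D(g)\le14\Gamma|w/\sigma-g|$. The variable $k(G)$ has mean one and standard deviation at most $7/L$, so its negative part has $L^2$ norm at most $\exp(-L)$. Cauchy–Schwarz proves the claim without conditioning.

Conditioning on $\mathcal A$ changes an expectation by at most $\sqrt{2\theta}$ times the $L^2$ norm. The two factors $h$ and $1+\bar w'^\top\Psi_\sigma\bar w$ have $L^4$ norms $O(\Gamma R)$ and $O((R+|w|)/\sigma)$. ∎

### 4.2 The bonus and the restart rule

**Lemma 4.2.** *Algorithm 1 is well defined. At every step $t$ reached in an epoch, including a step at which it restarts:*

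*(a) $I\preceq B_t\preceq4B_{t-1}$, and $W_s^\top W_s\preceq B_t$ for all $s\le t$.*

*(b) $\kappa_t\le2\log\det B_t+2\sum_{s<t}\|U_s\|_F^2$.*

*(c) For every $u$ there is a witness $z$ with $\|\bar z\|_{B_t}\le7R$ and*
$$
\bar z^\top Z_t\bar u\ge\tfrac18\|\bar z_t\|_{B_t}^2+\tfrac18R\big(\|\bar u\|_{B_t}-R\big)-\kappa_t .
$$

*Proof.* Write $\operatorname{sym}Z=(Z+Z^\top)/2$ and
$$M_t=W_t^\top W_t=\operatorname{sym}Z_t-\tfrac14B_{t-1}+\kappa_tee^\top.$$
Step 2 raises every eigenvalue of $W_t^{-\top}B_{t-1}W_t^{-1}$ that is below one to one. Hence
$$
B_{t-1},\,M_t\preceq B_t\preceq B_{t-1}+M_t,\qquad \operatorname{tr}J_t\le\log\frac{\det B_t}{\det B_{t-1}}. \tag{1}
$$

Let
$$D=\operatorname{sym}U_t-\tfrac14J_t=\begin{pmatrix}\alpha&b^\top\\ b&D'\end{pmatrix},\qquad \nu=\kappa_{t+1}-\kappa_t.$$
We have $\|D\|_{\rm op}\le\frac12$. Thus $I+D'\succeq\frac12I$, which shows that $\Sigma_{t+1}\succ0$.

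Moreover, $W_t^{-\top}M_{t+1}W_t^{-1}=I+D+\nu ee^\top$. The normalization $\min_x\bar x^\top M_{t+1}\bar x=1$ gives
$$
\nu=-\alpha+b^\top(I+D')^{-1}b\le-\alpha+2|b|^2\le1.
$$
So $M_{t+1}\preceq3M_t$, and (a) follows from (1).

The same normalization gives
$$\log\frac{\det M_{t+1}}{\det M_t}=\log\det(I+D')\ge\operatorname{tr}D'-\|D'\|_F^2.$$
Using $\operatorname{tr}U_t=0$ and $0\preceq J_t\preceq I$, we get
$$
\nu-\log\frac{\det M_{t+1}}{\det M_t}\le-\operatorname{tr}D+\|D\|_F^2\le\tfrac38\operatorname{tr}J_t+2\|U_t\|_F^2 .
$$
Summing and applying (1) proves (b).

For (c), (1) implies
$$
\operatorname{sym}Z_t+\kappa_tee^\top\succeq\tfrac14B_t. \tag{2}
$$
The lower-right block of $Z_t$ is therefore invertible, so the anchor exists and is unique.

Suppose step $t$ does not restart, and let $v=\bar z_{t+1}-\bar z_t$. Then $e^\top v=0$ and $\bar z_{t+1}^\top Z_{t+1}v=\bar z_t^\top Z_tv=0$. Consequently,
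$$
\tfrac14\|v\|_{B_{t+1}}^2\le v^\top Z_{t+1}v=-(W_t\bar z_t)^\top U_tW_tv\le\tfrac14\cdot2R\,\|v\|_{B_{t+1}}.
$$
With (a), this gives $\|\bar z_{t+1}\|_{B_{t+1}}\le6R$. The same bound holds at the first step.

Now put $r=\|\bar u\|_{B_t}$, $\alpha'=R/(2R+2r)$ and $z=(1-\alpha')z_t+\alpha'u$. Then $\|\bar z\|_{B_t}\le7R$. By the definition of the anchor,
$$
\bar z^\top Z_t\bar u=(1-\alpha')\bar z_t^\top Z_t\bar z_t+\alpha'\bar u^\top Z_t\bar u .
$$
Apply (2), together with $\alpha'\le\frac12$ and $\alpha'r^2\ge R(r-R)/2$. ∎

The next lemma is the only property of Algorithm 1 needed for regret. In applications, $\rho_s(u)$ is scaled regret plus a nonnegative progress term.

**Lemma 4.3 (Regret within an epoch).** *Let $\varnothing\ne\mathcal K\subseteq\mathbb B$, $\zeta\le1$, and $\max\{R^2,1/\zeta\}\le n\le\exp(L/100)$. Suppose real numbers $\rho_s(u)$ satisfy the following at every step $t$ of an epoch, for all $u\in\mathcal K_\zeta$.*

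*(H1) $\sum_{s<t}\|U_s\|_F^2\le5p$ and $\sum_{s<t}\rho_s(u)\ge-n$.*

*(H2) If $B_t\preceq n^5I$ and $\|\bar z\|_{B_t}\le7R$, then*
$$
\sum_{s<t}(W_s\bar z)^\top U_sW_s\bar u\le-\sum_{s<t}\rho_s(u)+\tfrac1{32}R\big(R+\|\bar u\|_{B_t}\big).
$$

*Then $\sum_{s<t}\rho_s(u)\le R^2/4$ for all such $t$ and $u$. If step $t$ restarts, the sum is at most $-R^2/4$.*

*Proof.* We show $B_t\preceq n^5I$ by induction, starting from $B_1=I$. Given this bound, Lemma 4.2(b) gives $\kappa_t\lesssim pL$. The witness in Lemma 4.2(c) satisfies $\bar z^\top Z_1\bar u\le20R$. These two terms total at most $R^2/32$. Combining Lemma 4.2(c) with (H2) yields
$$
\sum_{s<t}\rho_s(u)\le\tfrac14R^2-\tfrac18\|\bar z_t\|_{B_t}^2-\tfrac1{16}R\|\bar u\|_{B_t}.
$$
This proves both conclusions at step $t$.

With (H1), it also gives $\|\bar u\|_{B_t}\le n/3$ throughout $\mathcal K_\zeta$. Apply this to $u_0$ and $u_0\pm\zeta v$, where $u_0\in\mathcal K$ and $|v|=1$. We obtain $\|(0,v)\|_{B_t}\le n^2/3$, and then $\|e\|_{B_t}\le2n^2/3$. Hence $B_t\preceq n^4I$ and $B_{t+1}\preceq4n^4I\preceq n^5I$. ∎

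### 4.3 Convex bandits with an approximate separation oracle

Consider the following game on an unknown nonempty set $\mathcal K\subseteq\mathbb B$, with parameters $\zeta\le1\le\Gamma$. At the start of round $k$, an adaptive adversary fixes a convex $\Gamma$-Lipschitz function $f_k$ and a deterministic oracle. On a query $x$, the oracle does one of two things:

- It *rejects*, returning a unit vector $c$ with $\langle c,u-x\rangle\ge\zeta$ for all $u\in\mathcal K$.
- It *accepts*, in which case $|f_k(x)|\le1$.

Queries with $|x|>2$ are always rejected, with $c=-x/|x|$. After making queries, the learner plays an accepted point $X_k$ and observes $Y_k\in[-1,1]$ with conditional mean $y_k$. Let $\varepsilon_k=|y_k-f_k(X_k)|$. The learner is given an error budget $\mathcal E$.

> **Algorithm 2.** Set
> $$L=C_0\log\frac{2pK\Gamma}{\zeta\delta},\qquad n=\Big\lceil \frac{L^3pK\Gamma}{\zeta}\Big\rceil,\qquad \sigma=\frac1{RL},$$
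> $$\eta=\frac{L^{-4}}{\sqrt{pK}+p+\mathcal E},\qquad \omega=n^{-5}.$$
> Run Algorithm 1 until $K$ rounds are played, for at most $n^{10}$ steps in total. At each step, draw $n^3$ independent vectors $G\sim\gamma_R$ and query the points $\mu_t+\sigma\Sigma_t^{1/2}G$.
>
> - **Cut step.** If any is rejected, take the first rejected $G$ and its normal $c$. Set $U_t=\omega\operatorname{Cut}\big(\sigma G,-\Sigma_t^{1/2}c/|\Sigma_t^{1/2}c|\big)$.
> - **Play step.** Otherwise play the first point, and set $U_t=\eta Y_k\Psi_\sigma(G)$.

**Theorem 4.4.** *With probability at least $1-\delta$, either the errors $\varepsilon_k$ of the rounds played sum to more than $\mathcal E$, or Algorithm 2 completes all $K$ rounds and*
$$
\sum_k\big(y_k-f_k(u)\big)\lesssim L^6\big(p^{3/2}\sqrt K+p\mathcal E\big)\qquad\text{for all }u\in\mathcal K.
$$

The proof, in Appendix B, verifies (H2) by martingale concentration. Cuts contribute to $\rho_s$, so Lemma 4.3 bounds their number as well as the regret.

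## 5 Turning Targets into Policies in Linear MDPs

We now build the oracle of Section 4.3, with $\zeta=K^{-1/2}$. Its structure follows Liu, Wei and Zhou: a planner supplies linear optimization, and Frank–Wolfe steps turn it into separation. Our planner puts its optimism into the feature vector itself, so it needs no error certificate.

### 5.1 Optimistic planning with vector values

Let $(\varphi,s')$ range over the past features and next states at layer $h$. Define
$$
\Lambda_h=I+\sum\varphi\varphi^\top,\qquad \nu_h(s,a)=|\Lambda_h^{-1/2}\phi_h(s,a)|,
$$
$$
\widehat P_hf(s,a)=\phi_h(s,a)^\top\Lambda_h^{-1}\sum\varphi f(s').
$$

Let $\iota=\log(2dHAK/\delta)$, $q=\lceil C_1\iota\rceil$, $\beta=C_2\sqrt d\,\iota$, and $\tau_0=\zeta/(2H\log(3A))$, for large constants $C_1\ll C_2$. At the start of each episode, draw a fresh $q\times d$ matrix $\Omega$ of independent signs, and set
$$
b_h(s,a)=\min\Big\{1,\;3\beta\sqrt{2/q}\,\big|\Omega\Lambda_h^{-1/2}\phi_h(s,a)\big|\Big\}.
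$$
This function has $qd$ parameters, whereas $\nu_h$ has order $d^2$.

Fix a unit vector $c\in\mathbb R^p$. Let $y_{>h}$ have blocks $-2c_j/|c_j|$ for those $j>h$ with $c_j\ne0$, and zero blocks elsewhere. Let $r_h(s,a)$ contain $\phi_h(s,a)$ in block $h$ and zeros elsewhere. Starting from $V_{H+1}=0$, compute the $\mathbb R^p$-valued recursion
$$
Q_h=r_h+(1-b_h)\widehat P_hV_{h+1}+b_h\,y_{>h},
$$
$$
\pi_h(a\mid s)\propto\exp\big(-\langle c,Q_h(s,a)\rangle/\tau_0\big),\qquad V_h(s)=\sum_a\pi_h(a\mid s)Q_h(s,a).
$$
The planner returns $\pi$ and $\widehat\phi=V_1(s_1)$.

**Lemma 5.1.** *With probability at least $1-\delta$, the following hold in every episode and for every unit $c$. Each block of $\widehat\phi$ has norm at most $3$, and*
$$
\langle c,\widehat\phi\rangle\le\min_{u\in\mathcal K}\langle c,u\rangle+\zeta,\qquad 
\|\widehat\phi-\phi^\pi\|\le36H\beta\,\mathbb E_\pi\sum_h\nu_h(s_h,a_h)+\zeta .
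$$

The proof is in Appendix C.

### 5.2 Accepting or rejecting a target

Given $|x|\le2\sqrt H$, let $\widehat x$ be the planner's output for some fixed direction. Repeat the following steps, keeping the policy mixture that corresponds to $\widehat x$.

1. If $|\widehat x-x|\le4\zeta$, accept and return the mixture.
2. Call the planner with $c=(\widehat x-x)/|\widehat x-x|$. If $\langle c,\widehat\phi-x\rangle\ge2\zeta$, reject and return $c$.
3. Otherwise replace $\widehat x$ by $(1-\alpha)\widehat x+\alpha\widehat\phi$, where $\alpha=\zeta^2/(6H)$.

On the event of Lemma 5.1, every rejection has margin $\zeta$. In step 3 we have $\langle\widehat x-x,\widehat x-\widehat\phi\rangle\ge8\zeta^2$. So $|\widehat x-x|^2$ decreases by at least $16\alpha\zeta^2-36H\alpha^2\ge\zeta^4/H$. The procedure therefore stops within $25H^2/\zeta^4+1$ iterations.

If it accepts with mixture $\pi$, the triangle inequality gives
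$$
\|x-\phi^\pi\|\le36H\beta\,\mathbb E_\pi\sum_h\nu_h(s_h,a_h)+5\sqrt H\zeta. \tag{3}
$$

### 5.3 Final regret bound

*Proof of Theorem 2.3.* In both parts we run Algorithm 2 in coordinates divided by $\sqrt H$. Whether the oracle is valid for all queries is determined at the start of each episode. For the analysis, replace it by an exact oracle from the first episode in which it is invalid. This changes the process only on the failure event of the confidence bounds. We divide $\delta$ among the finitely many events used.

(a) An accepted point is within $8H$ of $\mathcal K$ in $\|\cdot\|$. We may therefore take $f_k=F_k/(9\lambda H)$, scale $Y_k$ likewise, and set $\Gamma=1$.

The elliptical potential lemma bounds the sum of the realized values of $\nu_h^2$, at each layer, by $2d\log(1+K)$. By (3), Cauchy–Schwarz and (F1),
$$
\sum_k\|X_k-\phi^{\pi_k}\|=\widetilde O(dH^2\sqrt K).
$$
So $\mathcal E=\widetilde O(dH\sqrt K)$ is a valid budget. Theorem 4.4 gives regret $\lambda H\cdot\widetilde O(p^2\sqrt K)$.

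(b) Here $p=SAH$, and we take $\zeta=(pK)^{-1/2}$. Use the standard $\ell_1$ confidence sets for the transitions. Their radius is $\widetilde O(\sqrt{S/\max\{1,N_h(s,a)\}})$, where $N_h$ counts visits. The occupancy measures of all Markov policies under all plausible kernels form the projection of a polytope of polynomial size (Rosenberg and Mansour, 2019). With high probability this set contains $\mathcal K$.

Project the query $x$ onto this set, obtaining $\widehat x$. If $|\widehat x-x|>\zeta$, reject with $c=(\widehat x-x)/|\widehat x-x|$. Otherwise return the Markov policy $\pi$ induced by $\widehat x$. For the corresponding plausible kernel $P'$, the simulation lemma gives
$$
\|\widehat x-\phi^\pi\|_1\le H\,\mathbb E_\pi\sum_h\|(P'_h-P_h)(\cdot\mid s_h,a_h)\|_1 .
$$
At each layer, the realized values of $\max\{1,N_h\}^{-1/2}$ sum to $O(\sqrt{SAK})$. By (F1), the total error is $\widetilde O(H^2S\sqrt{AK})$. Apply Theorem 4.4 with $f_k=F_k/(4H)$ and $\Gamma=\sqrt p$. ∎

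## 6 From Fixed Targets to Adversarial Losses

In a general environment there is no oracle to query for free. Testing a point costs a run of the tracker. We therefore let each step of Algorithm 1 be a *phase* of many episodes, during which all targets stay fixed.

Set $L=\lceil C_0\log(2pK/\delta)\rceil$ and
$$
\zeta=\frac1K,\qquad \Delta=\mathcal R_{\rm tr}+R\sqrt K,\qquad \tau=R^{39}\Delta,
$$
$$
\omega=R^{-7},\qquad \sigma=R^{-3},\qquad \sigma_1=\frac1{28R}.
$$
Within a phase, write $x(v)=\mu_t+\sigma_1\Sigma_t^{1/2}v$. For $0\le j\le L$, let $\mathcal C_j=\{v:\|v\|_1\le1+j/L\}$.

A *copy at $v$* is a fresh tracker with target $x(v)$. After it has received $i$ trajectories, its *drift* is $\chi=|\sum_{l\le i}(\Phi_l-x(v))|$. Its *distance estimate* is $\widehat D(v)=\chi/i$.

> **Algorithm 3.** Run Algorithm 1, and also restart whenever an epoch completes $T=\lceil3R^{13}\rceil$ phases. Each phase produces $U_t$ as follows.
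>
> 1. **Check the scale.** Set $\Theta=0$. Let $v_0$ be the vertex of $\mathcal C_L$ that maximizes $|x(v_0)|$. If $|x(v_0)|>4$, set $g=\sigma_1\Sigma_t^{1/2}x(v_0)/|x(v_0)|^2$ and go to step 5.
> 2. **Start copies.** Start a *carrier* copy at each vertex of $\mathcal C_0$. Draw $m=\lceil R^{16}\rceil$ independent uniform unit vectors $\xi_i$. Start a *probe* copy at every vertex $v$ of every $\mathcal C_j$ and, for $j<L$, at each $v+\xi_i/(100R)$. A probe retires when its drift reaches $R^7\Delta$. A carrier fails when its drift reaches $R^{26}\Delta$.
> 3. **Play.** Repeat until $\|\Theta\|_F\ge\tau$ or a carrier fails:
>    - Put $q(G)=1-\langle\Theta,\Psi_\sigma(G)\rangle/(4R^4\tau)$. Draw $G$ with density proportional to $q$ relative to $\gamma_R$.
>    - Give each active probe weight $R^{-18}/8$. Distribute the remaining weight among the carriers so that the targets average to $X_k=\mu_t+\sigma\Sigma_t^{1/2}G$.
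>    - Play this mixture of the copies' current policies. Give the trajectory to the copy that was drawn.
>    - Add $Y_k\Psi_\sigma(G)/q(G)$ to $\Theta$.
> 4. **If a carrier failed, estimate a cut.** Let $\widehat D_j$ be the largest probe estimate at a vertex of $\mathcal C_j$. Choose $j<L$ with $\widehat D_{j+1}\le2\widehat D_j$, and a vertex $v_0$ attaining $\widehat D_j$. Set
> $$g=\frac{100Rp}{m\widehat D_j}\sum_{i=1}^m\widehat D\Big(v_0+\frac{\xi_i}{100R}\Big)\xi_i .$$
> 5. **Update.** Return $U_t=\omega\big(\Theta/\tau+R^{-3}\operatorname{Cut}(\sigma_1v_0,g/\sigma_1)\big)$. Omit the second term if no $g$ was produced.

Step 3 is well defined. For $|G|\le R$ we have $\|\Psi_\sigma(G)\|_F\le2R^4$, so $q\in[\frac12,\frac32]$. There are at most $R^{18}$ probes, so their total weight is at most $\frac18$. Also $X_k=x(v)$ with $\|v\|_1\le\frac12$. The carriers thus have weight at least $\frac78$ with which to represent a vector of $\ell_1$ norm at most $\frac34$.

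**Lemma 6.1 (Every phase makes progress).** *For a phase, define*
$$
\rho(u)=\frac\omega\tau\sum_{k\in\text{phase}}\big(Y_k-F_k(u)\big)+\frac{\omega}{8R^4}\mathbf 1\{\text{the phase is completed}\}.
$$
*For a phase interrupted by the horizon, set $U=\omega\Theta/\tau$. With probability at least $1-\delta/2$, every phase has $\|U\|_F\le2\omega$ and satisfies*
$$
\bar w'^\top U\bar w\le-\rho(u)+O(\omega R^{-7})\,R(R+|w|)
$$
*for all $|w'|\le7R$ and all $u=\mu_t+\Sigma_t^{1/2}w\in\mathcal K_\zeta$.*

The proof is in Appendix D.

*Proof of Theorem 2.1.* Apply Lemma 4.3 with $n=R^2K$. Condition (H1) holds because $4\omega^2T\le1$ and $|Y_k-F_k(u)|\le3$ on $\mathcal K_\zeta$. Condition (H2) follows from Lemmas 6.1 and 4.2(a), since $T\omega R^{-7}=O(1/R)$.

Fix $u\in\mathcal K$ and consider $\sum(Y_k-F_k(u))$ over one epoch.

- If the anchor test ends the epoch, the sum is negative.
- If the epoch completes $T$ phases, the progress terms total at least $\frac38R^2>\frac14R^2$. The sum is again negative.
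- In the last epoch, the sum is at most $R^2\tau/(4\omega)=R^{48}\Delta/4$.

These bounds hold for all $u$ at once. Add them, and replace $Y_k$ by $F_k(\phi^{\pi_k})$ using Azuma's inequality. This gives $\operatorname{Reg}_K\lesssim R^{48}(\mathcal R_{\rm tr}+R\sqrt K)$. The running time is bounded in the next section. ∎

## 7 Computation

We count real arithmetic operations, eigendecompositions and Gaussian draws. One step of Algorithm 1 uses a constant number of matrix operations.

In Algorithm 3, an epoch with no episodes cannot end, because its empty regret sum would have to be negative. So at most $2T$ phases occur between consecutive episodes. Each phase maintains $O(R^{18})$ copies. Rejection sampling produces $G$ in $O(L)$ trials with high probability. This gives the cost stated in Theorem 2.1.

Algorithm 2 makes at most $n^{13}$ oracle queries. The planner of Section 5.1 needs $V_h$ only at $s_1$ and at states in the data. It stores its policy through the regression coefficients, so it runs in time $\operatorname{poly}(d,H,A,K,\log(1/\delta))$. On a failure event, a loop may exceed its stated bound or an instruction may be impossible to carry out. The learner then uses an arbitrary fixed policy for the remaining episodes.

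We have not optimized these polynomials, and we do not claim optimal dependence on dimension. Theorem 2.3(a) is a factor $\sqrt{dH}$ above the best published bound for a known convex body in dimension $dH$, applied to losses of size $\lambda H$.

## Appendix A. Related Work

### A.1 Adversarial and convex MDPs

The reduction to a bandit over expected features appears in Kong et al. (2024) and Liu et al. (2024a). Liu, Wei and Zhou (2026) made it efficient, building on the cuts of Ito et al. (2019). Other recent advances for linear losses include Li and Tsuchiya (2026) and Levy et al. (2026). Liu et al. (2025a,b) treat general transitions with adversarial rewards through decision-estimation coefficients. In those works the value is linear in the occupancy measure.

Rosenberg and Mansour (2019) and Moreno et al. (2025) obtain $\sqrt K$ regret for convex objectives with full information. The bandit results of Moreno et al. are the closest to ours, and Theorem 2.3(b) treats their setting. Zahavy et al. (2021) reduce a known convex objective to linear ones, with a guarantee for the *average* policy. Proposition 2.2 concerns the loss paid in each episode.

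Our planner shrinks uncertain predictions, as do Cassel and Rosenberg (2024). Random estimates of uncertainty appear in Ishfaq et al. (2021).

### A.2 Bandit convex optimization

On a known convex body, Bakhtiari et al. (2026) prove the rate $\widetilde O(p^{3/2}\sqrt K)$; see also the concurrent work they discuss, and He and Zhang (2026). We claim no novelty for that rate. Theorem 4.4 attains it with an unknown set, a changing oracle and inexact play. Rajaraman and Han (2026) give a lower bound of order $p^{4/3}\sqrt K$.

Several of our ingredients come from this literature:

- Restarting on negative regret is due to Hazan and Li (2016) and Bubeck et al. (2017).
- Gaussian smoothing with Newton updates is from Lattimore and György (2023) and Fokkema et al. (2024). Lemma 4.1 is a bilinear relative of their quadratic surrogates.
- The lifted log-determinant potential follows Zimmert and Lattimore (2022). A bonus that dominates all past inverse moment matrices is used by Liu et al. (2024b).
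- The estimated cuts use the gradient formula of Flaxman et al. (2005), in the spirit of Lee et al. (2018).

## Appendix B. Omitted Proofs in Section 4

*Proof of Theorem 4.4.* Let $N=n^{10}$. For large $C_0$ we have $\max\{R^2,1/\zeta\}\le n\le\exp(L/100)$. We index quantities by the step $s$, writing $G_s$ for the sample used and $X_s$ for its point.

A point at distance less than $\zeta$ from $\mathcal K$ cannot be rejected. Hence $|f_k|\le1$ on $\mathcal K_\zeta$.

For a cut step, put $\ell_s(u)=\langle c,u-X_s\rangle/|\Sigma_s^{1/2}c|$. Then
$$
0\le\ell_s(u)\le2|W_s\bar u|\quad(u\in\mathcal K_\zeta),\qquad 
\ell_s(u)\ge\frac{\zeta|X_s|}{2\|\Sigma_s\|_{\rm op}^{1/2}}\quad(u\in\mathcal K). \tag{4}
$$
The last bound uses the margin when $|X_s|\le2$, and the radial cut when $|X_s|>2$.

Define $\rho_s(u)=\omega\ell_s(u)/2$ on cut steps and $\rho_s(u)=\eta(Y_s-f_s(u))$ on play steps. Cut steps have $\|U_s\|_F\le2\omega$. Play steps have
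$$\|U_s\|_F\lesssim\eta R^2L\le L^{-1}\min\{1,\sqrt{p/K}\}.$$
Thus the updates are admissible and (H1) holds.

**Play steps are nearly Gaussian.** Let $\mathcal A_s$ be the set of $g\in R\mathbb B$ whose point is accepted. Call step $s$ *regular* if $\gamma(\mathcal A_s^c)\le2n^{-2}$. An irregular step is a play step with probability at most $(1-n^{-2})^{n^3}\le\exp(-n)$. We may therefore assume that all play steps are regular.

Let $\mathbb E_s$ condition on the past and on the type of step $s$. On a play step, $G_s$ has conditional law $\gamma(\cdot\mid\mathcal A_s)$. By (F1), when the realized errors are within budget,
$$
\sum_s\mathbb E_s\varepsilon_s\lesssim\mathcal E+L. \tag{5}
$$

For $b=(b_0,w)$, write $[b]=R|b_0|+|w|$. Expanding the four blocks of $\Psi_\sigma$ shows that, for $|g|\le R$,
$$
|b'^\top(\Psi_\sigma(g)+ee^\top)b|\lesssim L\,\xi(g)\,[b'][b],\qquad 
\xi(g)=1+\frac{\langle g,w\rangle^2}{|w|^2}+\frac{\langle g,w'\rangle^2}{|w'|^2}, \tag{6}
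$$
with $0/0=0$. On a regular play step, $\mathbb E_s\exp(\xi(G_s)/8)\le4$. Put $\Xi_s=Y_s(\Psi_\sigma(G_s)+ee^\top)$.

**Concentration on a net.** Fix an $n^{-20}$-net of the unit ball of $\mathbb R^{p+1}$, of size at most $\exp(pL)$.

For net points $b',b$, apply (F2) to the regular play steps with $[W_sb'],[W_sb]\le2$. With probability $1-O(\exp(-L))$, for all pairs and every interval of steps,
$$
\Big|\sum_s(W_sb')^\top(\Xi_s-\mathbb E_s\Xi_s)W_sb\Big|\lesssim L^2(\sqrt{pK}+p), \tag{7}
$$
where the sum is over the steps just described.

Next consider a cut step with $W_sb'=(b_0,w)$ and $[W_sb']\le2$. Define
$$x_s(b')=\big(8|\langle G_s,w\rangle|/L-\tfrac12\big)_+\le R,$$
and set $x_s(b')=0$ on all other steps. This quantity is positive only if one of the $n^3$ samples has $|\langle G,w\rangle|>L/16$. Given the past, that event has probability at most $4n^3\exp(-L^2/2048)\le1/N$. By (F1), with probability $1-O(\exp(-L))$, every net point satisfies
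$$
\sum_sx_s(b')\lesssim RpL. \tag{8}
$$

**Verifying (H2).** Take $t,z,u$ as in (H2). Put $r=\|\bar u\|_{B_t}$, $b'=\bar z/(8R)$ and $b=\bar u/(R+r)$. By Lemma 4.2(a), these vectors lie in the unit ball, and $[W_sb'],[W_sb]\le1$ at all earlier steps of the epoch.

Also $\|W_s\|_{\rm op}\le n^{5/2}$. Rounding $b'$ and $b$ to the net therefore changes the epoch's sums in (7) and (8) by at most one. So both bounds apply to $b'$ and $b$.

Write $W_s\bar z=(1,w'_s)$. A cut step contributes
$$
-\omega(1+\sigma\langle G_s,w'_s\rangle)\ell_s(u)\le-\rho_s(u)+2\omega r\,x_s(b').
$$
By (8), the last terms total $O(Rr/L)$.

A play step contributes $\eta(W_s\bar z)^\top\Xi_sW_s\bar u-\eta Y_s$. The exponential moment of $\xi$ gives $\mathbb E_s[\varepsilon_s\xi]\lesssim L\mathbb E_s\varepsilon_s+\exp(-L)$. Lemma 4.1 with $\theta=2n^{-2}$, together with (6), then gives
$$
(W_s\bar z)^\top(\mathbb E_s\Xi_s)W_s\bar u\le f_s(u)+O\big(K^{-1}+L^2\mathbb E_s\varepsilon_s\big)R(R+r).
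$$
This is a property of the matrix $\mathbb E_s\Xi_s$, so it holds for all $z,u$ at once.

By (5) and (7), the total error from play steps is
$$
O\big(\eta L^2(\sqrt{pK}+p+\mathcal E+L)\big)R(R+r)=O(1/L)\,R(R+r).
$$
This proves (H2).

**Conclusion.** Summing Lemma 4.3 over epochs gives $\sum_s\rho_s(u)\le R^2/4$. In particular,
$$\sum_k\big(Y_k-f_k(u)\big)\le R^2/(4\eta).$$
Azuma's inequality replaces $Y_k$ by $y_k$. The resulting $p^2$ term is absorbed if $K\ge p$. If $K<p$, the trivial bound $2K$ suffices.

It remains to exclude reaching $N$ steps. Apply the Gaussian density bound along a top eigenvector of $\Sigma_s$. Given the past, with probability at least $\frac12$, all points sampled in step $s$ have norm at least $\sigma\|\Sigma_s\|_{\rm op}^{1/2}/(4n^3)$.

Except with probability $\exp(-N/8)$, a run of $N$ steps has at least $N/4$ such steps. At least $N/8$ of them are cut steps. For $u\in\mathcal K$, (4) would then give
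$$
\sum_s\rho_s(u)\ge\frac\omega2\cdot\frac N8\cdot\frac{\zeta\sigma}{8n^3}-2\eta K\ge\frac{nL}{128}-n>\frac{R^2}4,
$$
a contradiction. All failure probabilities total $O(\exp(-L))\le\delta$. ∎

## Appendix C. Omitted Proofs in Section 5

We use two published results.

- **Uniform confidence** (Jin et al., 2020, Lemma D.4, in the form used by Liu, Wei and Zhou). Let a deterministic class of $[-3,3]$-valued functions have sup-norm covering number $\mathcal N$ at scale $1/K$. Suppose $\beta\ge C\sqrt{d\log(2K)+\log(H\mathcal N/\delta)}$. Then, with probability $1-\delta$, every $f$ in the class satisfies $|(\widehat P_h-P_h)f|\le3\beta\nu_h$, in all episodes and layers.
- **Random signs** (Achlioptas, 2003). For fixed $v$, we have $|v|\le\sqrt{2/q}\,|\Omega v|\le2|v|$ with probability at least $1-2\exp(-q/24)$.

*Proof of Lemma 5.1.* Call a state $s$ at layer $h$ *good* if the random-sign bound holds for $\Lambda_h^{-1/2}\phi_h(s,a)$ and every $a$. At a good state,
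$$
(1-b_h)\,3\beta\nu_h\le b_h\le6\beta\nu_h. \tag{9}
$$

**Bad states are rare.** Let $\epsilon_0=\zeta/(8H^2)$. We claim that, with probability $1-\delta/2$, three things hold in every episode: $s_1$ is good, all states in the data are good, and $P_h(\text{bad}\mid s,a)\le\epsilon_0$ for all $h,s,a$.

The first two follow from a union bound, because $\Omega$ is fresh. For the third, choose at most $d$ pairs $(s^i,a^i)$ whose features represent every layer-$h$ feature with coefficients in $[-2,2]$. A basis of nearly maximal volume has this property. By linearity,
$$P_h(\text{bad}\mid s,a)\le2\sum_iP_h(\text{bad}\mid s^i,a^i).$$
The right side has expectation at most $4dA\exp(-q/24)$ over $\Omega$. Markov's inequality proves the claim.

**The function class.** Consider functions of $(s,a)$ of the form
$$
\phi^\top\vartheta+(1-b)\phi^\top\vartheta'+b\alpha,\qquad b=\min\{1,|M\phi|\},\quad M\in\mathbb R^{q\times d}.
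$$
Average one such function over actions, using the softmin at temperature $\tau_0$ of another. Clip the result to $[-3,3]$.

Restrict all parameters to be polynomially bounded in $d,H,K,\beta$. The resulting class has $O(qd)$ parameters, and its functions depend on them with a polynomial Lipschitz constant. Thus $\log\mathcal N\lesssim qd(\iota+\log\beta)$. For large $C_2$, uniform confidence holds for this class with probability $1-\delta/2$.

**Boundedness.** We show by backward induction that every block of $V_h$ has norm at most $3$ at good states. Blocks before $h$ vanish.

For $\theta\in\mathbb R^p$, let $V_h^\theta$ be $\langle\theta,V_h\rangle$ clipped to $[-3\|\theta_{\ge h}\|,3\|\theta_{\ge h}\|]$. By induction, the clipping in $V_{h+1}^\theta$ is inactive on the data. The regression coefficients that define it are polynomially bounded. So, after division by $\|\theta_{>h}\|$, it belongs to our class.

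By uniform confidence and (9), at good states,
$$
\big|\langle\theta,Q_h\rangle-\phi_h^\top\theta_h-(1-b_h)P_hV_{h+1}^\theta-b_h\langle\theta,y_{>h}\rangle\big|\le b_h\|\theta_{>h}\|. \tag{10}
$$
Take $\theta$ to be a unit vector supported on one block after $h$. Then $\langle\theta,Q_h\rangle\le3(1-b_h)+2b_h+b_h=3$. Block $h$ has norm at most one. This completes the induction.

**Optimism.** Let $V_h^*$ be the optimal value for the costs $\phi_j^\top c_j$. We have $V^*_{h+1}\ge-\|c_{>h}\|$ and $\langle c,y_{>h}\rangle=-2\|c_{>h}\|$. So (10) gives
$$
\langle c,Q_h\rangle\le\phi_h^\top c_h+P_hV_{h+1}^*+(1-b_h)P_h(V_{h+1}^c-V_{h+1}^*).
$$
The softmin average exceeds the minimum by at most $\tau_0\log A$. Bad next states contribute at most $4\sqrt H\epsilon_0$. By induction,
$$\langle c,\widehat\phi\rangle-V_1^*(s_1)\le H(\tau_0\log A+4\sqrt H\epsilon_0)\le\zeta.$$

**Accuracy.** Let every block of $\theta$ have norm at most one. Consider the Bellman residual
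$$V_h^\theta(s)-\mathbb E_{a\sim\pi_h}\big[\phi_h^\top\theta_h+P_hV_{h+1}^\theta\big].$$
By (10), it is at most $6H\,\mathbb E_ab_h$ at good states. At bad states it is at most $7H$. Telescope along a trajectory of $\pi$ and use (9):
$$
\langle\theta,\widehat\phi-\phi^\pi\rangle\le36H\beta\,\mathbb E_\pi\sum_h\nu_h+7H^2\epsilon_0.
$$
Maximizing over $\theta$ finishes the proof. ∎

## Appendix D. Omitted Proofs for General Environments

### D.1 Proof of Lemma 6.1

At most $K$ phases start copies. Each uses $R^{O(1)}$ concentration events of failure probability $O(\exp(-L))$. We take the tracker's failure probability to be at most $\exp(-L)$ as well. The total is at most $\delta/2$.

Fix a phase, and write $D(v)=\operatorname{dist}(x(v),\mathcal K)$. This function is convex. If the phase passes step 1, all targets lie in $4\mathbb B$.

**Tracking error.** The episodes given to one copy are distributed as a prefix of a stand-alone run. Let $x_1,\dots,x_i\in\mathcal K$ be the expected features of its policies. The terms in the tracker's guarantee are nonnegative, and $\mathcal K$ is convex. Therefore
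$$
iD(v)\le\Big|\sum_l(x_l-x(v))\Big|\le\sum_l|x_l-x(v)|\le iD(v)+\mathcal R_{\rm tr}.
$$
Azuma's inequality, applied in each coordinate, gives $|\sum_l(\Phi_l-x_l)|\le R\sqrt K$. Hence
$$
|\chi-iD(v)|\le\Delta,\qquad \sum_l|x_l-x(v)|\le\chi+2\Delta. \tag{11}
$$
By the drift thresholds, the errors of all copies total $O(R^{28}\Delta)$.

In each episode, $|\phi^{\pi_k}-X_k|$ is at most the expected error of the copy drawn. Let $\mathbb E_k$ condition on everything before $G$ is drawn. Then (F1) gives
$$
\sum_{k\in\text{phase}}\mathbb E_k|\phi^{\pi_k}-X_k|\lesssim R^{28}\Delta. \tag{12}
$$

**The loss term.** Put $\widetilde Y_k=Y_k/q(G_k)$. Let $\Theta_{k-1}$ and $\Theta_k$ be the values of $\Theta$ before and after episode $k$. Then
$$Y_k-\widetilde Y_k=-\frac{\langle\Theta_{k-1},\Theta_k-\Theta_{k-1}\rangle}{4R^4\tau}.$$
The increments have norm at most $4R^4$, so summation yields
$$
\sum_kY_k\le\sum_k\widetilde Y_k-\frac{\|\Theta\|_F^2}{8R^4\tau}+\Delta. \tag{13}
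$$

Since $\mathbb E_\gamma\Psi_\sigma=0$, the normalizing constant of $q$ is $1+O(\exp(-L))$. Let $X=\mu_t+\sigma\Sigma_t^{1/2}G$. Entrywise Azuma, the Lipschitz property and (12) give
$$
\Big\|\sum_k\widetilde Y_k(\Psi_\sigma(G_k)+ee^\top)-\sum_k\mathbb E_{\gamma_R}\big[F_k(X)(\Psi_\sigma(G)+ee^\top)\big]\Big\|_F\lesssim R^{32}\Delta .
$$
Apply Lemma 4.1 with $\mathcal A=\{|G|\le R\}$ and $\theta=\exp(-2L)$. Its hypotheses hold because $|F_k|\le6$ on $4\mathbb B$. Together with (13), we obtain
$$
\frac{\bar w'^\top\Theta\bar w}{\tau}\le\frac1\tau\sum_k(F_k(u)-Y_k)-\frac{\|\Theta\|_F^2}{8R^4\tau^2}+O(R^{-7})R(R+|w|). \tag{14}
$$
If the phase ends because $\|\Theta\|_F\ge\tau$, this supplies the required progress.

**The cut term.** We show below that, whenever $g$ is produced,
$$
|g|\lesssim R,\qquad \langle g,v-v_0\rangle\le-\tfrac12+O(R^{-4})|v-v_0|\quad\text{if }x(v)\in\mathcal K_\zeta. \tag{15}
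$$
Since $|v_0|\le2$, the weight $1+\sigma_1\langle v_0,w'\rangle$ lies in $[\frac12,\frac32]$. So (15), with $v=w/\sigma_1$, implies
$$
R^{-3}\bar w'^\top\operatorname{Cut}(\sigma_1v_0,g/\sigma_1)\bar w\le-\tfrac14R^{-3}+O(R^{-7})R(R+|w|).
$$
The scaled cut matrix has Frobenius norm $O(1/R)$, and $\|\Theta\|_F\le\tau+4R^4$. With (14), these facts prove the lemma. It remains to verify (15).

*Cuts from step 1.* Let $y=x(v_0)$. If $x(v)\in\mathcal K_\zeta\subseteq2\mathbb B$, then
$$\langle g,v-v_0\rangle=\langle y,x(v)-y\rangle/|y|^2\le-\tfrac12.$$
By maximality of $|y|$, each column of $\sigma_1\Sigma_t^{1/2}$ has norm at most $|y|/2$. Thus $|g|\le\sqrt p$.

*Cuts from step 4.* Let $D_j=\max_{\mathcal C_j}D$, which is attained at a vertex. Suppose a carrier fails after $k_0$ episodes of the phase. Drift grows by at most $5$ per episode, so $k_0\ge R^{26}\Delta/5$. By (11),
$$
D_0\ge R^{26}\Delta/(2k_0)\ge8\zeta.
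$$

By (F1), each active probe has received at least $k_0R^{-18}/32$ trajectories. By (11), its estimate has error at most $R^{-7}D_0$. A retired probe at $v$ has error at most $2R^{-7}D(v)$. So every probe in $\mathcal C_j$ has error at most $2R^{-7}D_j$.

Since $D_L\le5$, some $j<L$ satisfies $D_{j+1}\le1.5D_j$. The index required in step 4 therefore exists. For the chosen index, put $h=D/\widehat D_j$. Then:

- $h(v_0)\ge0.9$;
- $0\le h\le3$ on $v_0+R^{-1}\mathbb B\subseteq\mathcal C_{j+1}$;
- $h(v)\le\frac14$ whenever $x(v)\in\mathcal K_\zeta$.

By convexity, the subgradients of $h$ on $v_0+(2R)^{-1}\mathbb B$ have norm at most $6R$. Let $Z$ be uniform on $v_0+(100R)^{-1}\mathbb B$, and set $g^*=\mathbb E\nabla h(Z)$. Then $|g^*|\le6R$. Averaging the tangent inequalities gives, for $x(v)\in\mathcal K_\zeta$,
$$
\tfrac14\ge h(v)\ge0.9-0.12+\langle g^*,v-v_0\rangle .
$$

By the divergence theorem, $g^*=100Rp\,\mathbb E[h(v_0+\xi/(100R))\xi]$ for a uniform unit vector $\xi$. Apply Hoeffding's inequality to $D/D_{j+1}$, for every candidate vertex and every coordinate. This union bound permits the data-dependent choice of $j$ and $v_0$. Including the probe errors, we get
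$$
|g-g^*|\lesssim Rp\big(\sqrt{pL/m}+R^{-7}\big)\lesssim R^{-4}.
$$
This proves (15). ∎

### D.2 Proof of Proposition 2.2

Fix $\alpha\in(0,\frac12)$. The learner takes one action in $[0,1]$ and observes the resulting state. Draw independent uniform signs $\xi_1,\xi_2,\dots$ and independent uniform keys $a_2,a_3,\dots\in[0,1]$.

Action $a_j$ leads to state $j$, and every other action leads to state $1$. State $j$ displays $j$, $\xi_j$ and $a_{j+1}$. Its feature vector is
$$\tfrac12\big(\xi_jj^{-\alpha},\,j^{-1/2}\big).$$
State $j$ also displays a further independent uniform key. That key leads to a *twin* state, which has the opposite sign and reveals nothing new. The class consists of all realizations with distinct keys.

**Linear losses.** For $|c|\le1$, the better of state $j$ and its twin has loss $\psi(j)/2$, where
$$\psi(j)=c_2j^{-1/2}-|c_1|j^{-\alpha}.$$
Let $j^*$ be the first integer with $2\alpha|c_1|j^{1/2-\alpha}\ge c_2$, or infinity if there is none. The function $\psi$ decreases up to $j^*-1$ and is nondecreasing from $j^*$ on.

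The learner visits states $1,\dots,j^*$ in order. It then repeats the best state or twin available, which is optimal.

For $j<j^*$, we have $c_2>0$ and $|c_1|j^{-\alpha}\le j^{-1/2}/(2\alpha)$. Also $\inf_i\psi(i)\ge-|c_1|j^{-\alpha}$. So visiting state $j$ costs regret $O(j^{-1/2}/\alpha)$. The total regret is $O(\sqrt K/\alpha)$ in every environment of the class.

**A convex loss.** Let $F(x)=\frac12(|x_1|+x_2)$. Its minimum over $\mathcal K$ is zero.

Let $J_k$ be the first state not visited before episode $k$, and let $w_k$ be the probability that $\pi_k$ reaches it. Almost surely, $\pi_k$ puts no mass on unrevealed keys.

Let $F^0_k$ be the loss of $\pi_k$ computed with $\xi_{J_k}$ replaced by zero. Define
$$
Y_k=F_k^0+\frac{\mathbf 1\{\text{state }J_k\text{ is reached}\}}{w_k}\big(F(\phi^{\pi_k})-F_k^0\big),
$$
omitting the second term if $w_k=0$. This feedback is unbiased and bounded by one. It reveals nothing about $\xi_{J_k}$ until that state is visited.

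Averaging over this hidden sign gives
$$
\mathbb E[F(\phi^{\pi_k})\mid\text{history},\pi_k]\ge\tfrac14\big(w_kJ_k^{-\alpha}+J_k^{-1/2}\big).
$$
The index $J_k$ advances with probability $w_k$. Writing $J=J_{K+1}$, we conclude that
$$
\mathbb E\operatorname{Reg}_K\ge\tfrac14\mathbb E\Big[\sum_{j<J}j^{-\alpha}+KJ^{-1/2}\Big]
\ge\tfrac14\mathbb E\big[(J-1)^{1-\alpha}+KJ^{-1/2}\big]
\gtrsim K^{\frac{2-2\alpha}{3-2\alpha}} .
$$
Some environment in the class therefore has at least this expected regret. The exponent tends to $2/3$ as $\alpha\to0$. ∎
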